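# Margin-based generalization bounds for classes chosen from the data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove margin-based bounds on the probability of error that remain valid when the function class is selected from the training data by an arbitrary rule. The complexity term is measured on the training sample. It counts the subsets of the sample that are $\gamma/2$-shattered by the functions the rule could have selected had $k$ examples been changed. If the largest such subset has $d$ points, the term is at most of order $\sqrt{d/n}+(d/k)\ln(e+k/d)$, which is optimal apart from the logarithm. For a class fixed in advance, the result improves the bound of Antos, Kégl, Linder, and Lugosi (2002), and also the recently established rate $\sqrt{d/n}$. In that case the new term can be as small as order $d/n$, and it is an optimal function of the generating polynomial of the shattered subsets, up to a constant factor.

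**Keywords:** classification, margin-based bounds, data-dependent classes, fat-shattering dimension, shattering polynomial

## 1. Introduction

A margin bound estimates the probability of error of a classifier by the fraction of training examples that it fails to classify with confidence, plus a term measuring the richness of the class it was taken from. Antos, Kégl, Linder, and Lugosi (2002) showed that this richness can be read off the training sample, through the empirical fat-shattering dimension. The class, however, must be fixed before the data are seen, and only the size of the largest shattered subset is used. This paper removes both limitations.

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, and let $D_n$ consist of $n$ independent copies $(X_i,Y_i)$. A real function $f$ predicts the label 1 at $x$ if $f(x)\ge 1/2$, and 0 otherwise. We write $L(f)$ for its probability of error. Its margin on $(x,y)$ is $(2y-1)(f(x)-1/2)$. For $\gamma>0$, $\widehat L_n^\gamma(f)$ is the fraction of examples of $D_n$ on which the margin is less than $\gamma$. As is customary, all suprema, infima and events below are assumed measurable.

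The bound of Antos et al. uses the dimension at scale $\gamma/8$ and contains two logarithmic factors. Cortes, Mohri, and Suresh (2021) developed relative deviation margin bounds further. For the related problem of uniform convergence, Aiyer et al. (2026) reached the optimal scale, and Alon et al. (2026) reached the optimal scale and rate together. Zou (2026) bounded a Rademacher-type average of any partial concept class of VC dimension $d$ by $C\sqrt{d/n}$. Combined with symmetrization and the concentration inequality of Boucheron, Lugosi, and Massart (2000), this gives, for a fixed class and with probability $1-\delta$,
$$
L(f)\le \widehat L_n^\gamma(f)+C\sqrt{\frac{d+\ln(2/\delta)}{n}},\tag{1}
$$
where $d$ is the empirical fat-shattering dimension at scale $\gamma/2$. We regard (1) as known, and go beyond it in two directions.

First, the class may depend on the data. Earlier work on this problem includes the luckiness frameworks of Shawe-Taylor et al. (1998) and Herbrich and Williamson (2002), and the bounds of Cannon et al. (2002) and Foster et al. (2019). These require a smoothness or stability condition, or a complexity bound over enlarged, unobserved samples. We take from them the idea of pooling the classes generated by neighboring samples. Our pooled class comes from changing $k$ examples, and it is evaluated only at the observed points. Treating $k$ examples as a test set would lead to a term of order $\sqrt{d/k}$, so $k$ would have to be proportional to $n$. We obtain the rate (1) already for $k$ of order $\sqrt{dn}\ln(n/d)$, at fixed confidence.

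Second, we use the number of shattered subsets of every size. Such counts appear in a lemma of Pajor (1985) and, asymptotically, in Talagrand's (1987) characterization of Glivenko–Cantelli classes. Here they give a finite-sample margin bound whose complexity term can be of the order of the square of that in (1).

Section 2 states the main inequalities, and Section 3 applies them to hierarchies built from the data. Section 4 gives lower bounds, and Section 5 gives two examples. The proofs are collected in Section 6.

## 2. Bounding by the random shattering polynomial

A class $\mathcal G$ is said to $\epsilon$-shatter $x_1,\dots,x_m$ if there are reals $r_1,\dots,r_m$ such that, for every $\sigma\in\{-1,1\}^m$, some $f\in\mathcal G$ has $\sigma_i(f(x_i)-r_i)\ge\epsilon$ for all $i$. Let $d'$ be the largest number of sample points that are $\gamma/8$-shattered by a fixed class $\mathcal F$. Theorem 1 of Antos et al. (2002) states that, with probability at least $1-\delta$, every $f\in\mathcal F$ obeys
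$$
L(f)\le \widehat L_n^\gamma(f)+\sqrt{\frac1n\Big(9d'+12.5\ln\frac8\delta\Big)\ln\frac{32en}{d'}\,\ln(128n)}.\tag{2}
$$

From now on, a set of examples is called *shattered* if its points $x_i$ are $\gamma/2$-shattered. The empty set always counts as shattered. A *sample* is a finite multiset of examples, and its subsets are counted with multiplicity.

A *rule* assigns a class $\mathcal F(S)$ of real measurable functions to every sample $S$ of size $n$. A fixed class is a constant rule. At the other extreme, $\mathcal F(S)$ may contain only the output of a learning algorithm. Put
$$
\mathcal F_k(S)=\bigcup\big\{\mathcal F(S'):\ S'\text{ is obtained from }S\text{ by replacing at most }k\text{ examples}\big\}.
$$
Let $N_i$ be the number of $i$-element subsets of $S$ shattered by $\mathcal F_k(S)$. The *shattering polynomial* is
$$
Z_S(\lambda)=\sum_{i=0}^n N_i\lambda^i .
$$
For $S=D_n$ we write $Z$, and we denote its degree by $d$. Thus $d$ is the empirical fat-shattering dimension of $\mathcal F_k(D_n)$ at scale $\gamma/2$. For $0\le\alpha<1$, define
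$$
h(\lambda)=\frac{\ln Z(\lambda)}{\lambda},\qquad
\Delta_\alpha=\frac1{1-\alpha}\int_\alpha^1 h\Big(\tfrac14\min\{t^2,k/n\}\Big)\,dt,\qquad \Delta=\Delta_0 .
$$

**Theorem 1** *Fix a rule, $\gamma>0$ and $0<\delta<1$. Put $\ell=\ln(6/\delta)$, and let $6\sqrt{n\ell}\le k\le n/2$. With probability at least $1-\delta$, every $f\in\mathcal F(D_n)$ satisfies*
$$
L(f)\le \widehat L_n^\gamma(f)+\frac{\Delta}{n-k}+3\sqrt{\frac{\ell}{2n}} .
$$

The next form is preferable when few margin errors are made.

**Theorem 2** *In the setting of Theorem 1, fix $0<\alpha\le k/(4n)$. With probability at least $1-\delta$, every $f\in\mathcal F(D_n)$ satisfies*
$$
L(f)\le \frac{\widehat L_n^\gamma(f)}{1-\alpha}+\frac{\Delta_\alpha}{n-k}+\frac{2\ell}{\alpha n}.
$$

Computing $Z$ exactly can be hard, but any upper bound may be used in its place. The following estimates are convenient.

**Lemma 3** *Let $\overline\Delta=\int_0^\infty h(t^2/4)\,dt$.*

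*(i) The function $h$ is nonincreasing, and $\Delta\le\overline\Delta+h(k/(4n))$. If $k\ge n/4$, then $\Delta\le\overline\Delta$.*

*(ii) $\overline\Delta\le 2\pi\sum_{i=1}^d N_i^{1/(2i)}$.*

*(iii) Split the sample in any way into groups of sizes $n_j$, and let $d_j$ be the size of the largest shattered subset of group $j$. Then $\overline\Delta\le 8\sum_j\sqrt{n_jd_j}$.*

**Corollary 4** *On the event of Theorem 1, every $f\in\mathcal F(D_n)$ satisfies*
$$
L(f)\le \widehat L_n^\gamma(f)+\frac{n}{n-k}\left(8\sqrt{\frac dn}+\frac{4d}{k}\ln\Big(e+\frac kd\Big)\right)+3\sqrt{\frac{\ell}{2n}} .
$$
*The term containing $\ln(e+k/d)$ may be omitted if $d=0$ or $k\ge n/4$.*

**Remark.** For a fixed class, Theorem 1 with $k=n/4$ improves (2) whenever the square root in (2) is below 1. Indeed, in that case $n>194d'$, so the product of the last two logarithms in (2) exceeds 98. Hence $n>1200\ell$, and $k=n/4$ is admissible. Since $d\le d'$, the Cauchy–Schwarz inequality gives
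$$
\frac{32}3\sqrt{\frac dn}+3\sqrt{\frac\ell{2n}}\le\sqrt{\frac{14}{n}\,(9d'+12.5\ell)} .
$$

## 3. Data-dependent hierarchies

Theorem 1 allows the data to decide which functions are regarded as simple. Let $\Omega(f,S)\in\{0,\dots,n\}$ be a score that changes by at most one when one example of $S$ is replaced. The number of margin errors is such a score. So is any empirical regularizer with bounded differences, after scaling and rounding.

**Theorem 5** *Let $\mathcal F$ be a fixed class, and put $\ell=\ln(6n^2/\delta)$. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$ and all integers $k$ with $6\sqrt{n\ell}\le k\le n/2$, the inequalities of Theorem 1 and Corollary 4 hold with $Z$ and $d$ computed from the subsets of $D_n$ shattered by*
$$
\{g\in\mathcal F:\ \Omega(g,D_n)\le\Omega(f,D_n)+k\}.
$$

For example, the bound for $f$ need only take into account the functions that make at most $k$ more margin errors than $f$. Localization by empirical error is due to Lugosi and Wegkamp (2004) and Bartlett, Bousquet, and Mendelson (2005), among others. There the radius is set by a global complexity, or by a fixed-point condition involving all larger radii. In Theorem 5 any single admissible radius may be used, and the rest of the class plays no role.

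## 4. Lower bounds

In this section $0<\gamma\le1/2$. The first result concerns the price of choosing the class from the data.

**Theorem 6** *For integers $10^5\le d_0\le k\le n$, there are a distribution and a rule such that, with probability at least $1/2$, we have $d\le d_0$ and some $f\in\mathcal F(D_n)$ has*
$$
L(f)\ge\widehat L_n^\gamma(f)+\frac1{600}\left(\sqrt{\frac{d_0}n}+\frac{d_0}k\right).
$$

Thus the complexity term of Corollary 4 has the optimal order, except possibly for the factor $\ln(e+k/d)$. We have not determined whether that factor can be removed. For fixed classes there is no such gap, whatever the polynomial.

**Theorem 7** *Let $Z$ be the generating polynomial of a nonempty family of subsets of $\{1,\dots,n\}$ that is closed under taking subsets. Compute $\Delta$ from $Z$ with $k=n/4$. There are a distribution and a fixed class $\mathcal F$ whose shattering polynomial $Z'$ satisfies $\mathbf EZ'(\lambda)\le Z(\lambda)$ for all $\lambda\ge0$, while*
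$$
\mathbf E\sup_{f\in\mathcal F}\big(L(f)-\widehat L_n^\gamma(f)\big)\ge c\,\frac\Delta n ,
$$
*where $c>0$ is an absolute constant.*

Conversely, Theorem 1 and Jensen's inequality bound this expectation by $4\Delta/(3n)+O(n^{-1/2})$ whenever $\mathbf EZ'\le Z$.

**Remark.** When $k=o(n)$, the coefficient of $\Delta/n$ in Theorem 1 tends to 1, and no smaller constant is possible. Let $X$ be uniform on $[0,1]$, let $Y=1$, and fix $0<s<1$. Let $\mathcal F$ consist of the indicators of the sets $(s,1]\cup A$ with $A$ finite. Some $f$ has $L(f)=s$ and $\widehat L_n^\gamma(f)=0$, whereas $\Delta/n\le N_1/n\to s$.

## 5. Examples

### 5.1 Example 1: convex hulls of screened classifiers

Let $\mathcal H$ be any class of $\{0,1\}$-valued base classifiers. Let $\mathcal F(S)$ be the convex hull of those that make at most $r$ errors on $S$. Suppose that the base classifiers with at most $r+k$ errors on $D_n$ have at most $s\ge2$ distinct restrictions to the sample.

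On a shattered set of $d$ points, with independent random signs $\sigma_i$,
$$
\frac{d\gamma}2\le\mathbf E\sup_{f\in\mathcal F_k(D_n)}\sum_{i=1}^d\sigma_i\big(f(x_i)-\tfrac12\big)\le\sqrt{\frac{d\ln s}2},
$$
by the maximal inequality for $s$ sub-Gaussian variables. Hence $d\le2\gamma^{-2}\ln s$. With $k=n/10$, Corollary 4 gives
$$
L(f)\le\widehat L_n^\gamma(f)+O\left(\sqrt{\frac{\ln s}{\gamma^2n}}+\sqrt{\frac\ell n}\right),
$$
however large $\mathcal H$ is.

For instance, let $\mathcal H$ contain $s$ arbitrary classifiers and $\lfloor e^{n/100}\rfloor$ others whose outputs are independent fair bits, independent of $Y$. Take $r=0.3n$. By Hoeffding's inequality, none of the latter is counted, with probability at least $1-e^{-n/100}$. Yet with probability tending to one they shatter $\lfloor n/100\rfloor$ sample points. The complexity terms of (1) and (2) for the convex hull of $\mathcal H$ therefore do not tend to zero.

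### 5.2 Example 2: Lipschitz functions

Let $\mathcal F$ be the fixed class of 1-Lipschitz functions on a metric space. Two points at distance less than $\gamma$ are not shattered. Any clustering of the sample into groups of diameter less than $\gamma$, with sizes $n_j$, therefore gives
$$
L(f)\le\widehat L_n^\gamma(f)+\frac{32}{3n}\sum_j\sqrt{n_j}+3\sqrt{\frac\ell{2n}}\qquad(n\ge576\ell),
$$
by Lemma 3 with $k=n/4$. The clustering may be chosen after seeing the data.

Suppose that $\gamma\le1$ and that $X$ equals the positive integer $j$ with probability $p_j$ proportional to $j^{-b}$, where $1<b<2$. Then $d$ is the number of distinct observed values, which is of order $n^{1/b}$. So (1) gives the rate $n^{-(1-1/b)/2}$. On the other hand,
$$
\mathbf E\sum_j\sqrt{n_j}\le\sum_j\min\{np_j,\sqrt{np_j}\}=O(n^{1/b}),
$$
so Theorem 1 gives the rate $n^{-(1-1/b)}$.

## 6. Proofs

Theorems 1 and 2 both follow from inequality (8) below. The idea is to trade the training sample gradually for several smaller samples on which no margin error is allowed. Passing to an error-free subsample is in the spirit of Clarkson and Shor (1989). Interpolation with nested fractional moments is borrowed from Guerra (2003) and, in Poisson form, from Franz and Leone (2003).

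Let $\mu$ be the law of $z=(X,Y)$. We write $S+T$ for the union of two samples, and $\operatorname{err}(f,S)$ for the number of examples of $S$ on which $f$ has margin less than $\gamma$. A function of a sample is *nonincreasing* if adding an example never increases it. We set $\sup\emptyset=-\infty$.

Let $\Pi_m$ be an i.i.d. sample from $\mu$ whose size is Poisson with mean $m$. Expanding the Poisson series gives, for bounded $G$ and independent examples $z_1,\dots,z_i$,
$$
\frac d{dm}\mathbf EG(\Pi_m)=\int\mathbf E\big[G(\Pi_m+z)-G(\Pi_m)\big]\mu(dz),\tag{3}
$$
$$
\mathbf E\sum_{I\subset\Pi_m,\,|I|=i}G(I,\Pi_m-I)=\frac{m^i}{i!}\,\mathbf EG(\{z_1,\dots,z_i\},\Pi_m).\tag{4}
$$
We also use
$$
\mathbf P\{|\Pi_m|\le\lceil m\rceil\}\ge\tfrac12,\qquad \mathbf P\{|\Pi_m|<m-x\}\le e^{-x^2/(2m)}\quad(x>0).\tag{5}
$$
The first inequality holds because an integer mean of a Poisson law is a median (Teicher, 1955). The second is Chernoff's bound.

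### Proof of Theorem 2

Fix an integer $J\ge0$, to be chosen at the end. Put $\beta=2^{-J}k/(3n)$ and $a=1-e^{-\beta}$. Set $q_{J+1}=0$ and, for $0\le j\le J$,
$$
q_j=e^{-2^j\beta},\qquad\kappa_j=\frac{q_j-q_{j+1}}{q_0},\qquad m_j=2^jan\kappa_j .
$$
With $M=\sum_jm_j$, we have
$$
\sum_j\kappa_j=1,\qquad\sum_j2^{-j}m_j=an,\qquad M\le2^Jan\le k/3.\tag{6}
$$

Let $T_0,\dots,T_J$ be independent Poisson samples, for the moment with arbitrary means. For a function $g$ of a sample, define
$$
W_J[g]=\mathbf E_{T_J}\exp\big(2^J\beta\,g(T_0+\dots+T_J)\big),\qquad W_j[g]=\mathbf E_{T_j}\sqrt{W_{j+1}[g]}\quad(j<J).
$$
Thus $W_j[g]$ depends on $T_0,\dots,T_{j-1}$, and $W_0[g]$ is a number. Each $W_j$ is nondecreasing in $g$, and $W_j[g-1]=q_jW_j[g]$.

In Steps 1 and 2, $g$ is bounded and nonincreasing, $z$ is a fixed example, and $g^z(T)=g(T+z)$. For $j<J$, let $\langle\cdot\rangle_j$ denote expectation over $T_j$ with density $\sqrt{W_{j+1}[g]}/W_j[g]$. Let $\langle\cdot\rangle$ denote expectation when $T_0,\dots,T_{J-1}$ are drawn successively from these laws. Put
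$$
Q_j=\frac{W_j[g^z]}{W_j[g]}\le1,\qquad\Lambda_j[g]=2^{-j}\,W_0[g]\,\langle1-Q_j\rangle .
$$

**Step 1** *With $\tilde g=\max\{g^z,g-1\}$,*
$$
\sum_jm_j\Lambda_j[g]\le n\big(W_0[g]-W_0[\tilde g]\big).
$$

**Proof.** Define $H_j\ge0$ by $W_j[\tilde g]/W_j[g]=q_j+(1-q_j)H_j$. If $0\le v\le u$ and $0\le q\le1$, then $\max\{v,qu\}\le qu+(1-q)v$. This gives $H_J\le Q_J$.

For $q,y\in[0,1]$,
$$
\sqrt{q^2+(1-q^2)y^2}\le q+(1-q)\big(qy^2+(1-q)y\big),
$$
because the square of the right side exceeds that of the left by $q(1-q)^2y(1-y)^2(2+qy)$. For $j<J$ we have $q_{j+1}=q_j^2$, so
$$
q_j+(1-q_j)H_j=\Big\langle\sqrt{q_j^2+(1-q_j^2)H_{j+1}}\Big\rangle_j,\qquad Q_j=\big\langle\sqrt{Q_{j+1}}\big\rangle_j .
$$
Assume inductively that $H_{j+1}\le Q_{j+1}$. Taking $y=\sqrt{H_{j+1}}$ yields
$$
H_j\le q_j\langle H_{j+1}\rangle_j+(1-q_j)Q_j\le Q_j ,
$$
where the last inequality uses $H_{j+1}\le\sqrt{Q_{j+1}}$. Iterating the first inequality and using $q_0\cdots q_{j-1}=q_j/q_0$, we get $H_0\le\sum_j\kappa_j\langle Q_j\rangle$. Therefore
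$$
W_0[g]-W_0[\tilde g]=aW_0[g](1-H_0)\ge aW_0[g]\sum_j\kappa_j\langle1-Q_j\rangle=\frac1n\sum_jm_j\Lambda_j[g].
$$

The next step is what permits the class to depend on the data.

**Step 2** *If $g^\circ\le g$ is also bounded and nonincreasing, then for every $j$,*
$$
\Lambda_j[g]\le\Lambda_j[g^\circ]+W_0[g]-W_0[g^\circ].
$$

**Proof.** Fix $j$ and write $W_i=W_i[g]$. Define
$$
V_j=W_j[g^z],\qquad V_i=\mathbf E_{T_i}\frac{W_{i+1}+V_{i+1}}{2\sqrt{W_{i+1}}}\quad(i<j).
$$
Then
$$
W_i-V_i=\mathbf E_{T_i}\frac{W_{i+1}-V_{i+1}}{2\sqrt{W_{i+1}}}.\tag{7}
$$
Equivalently, $1-V_i/W_i=\frac12\langle1-V_{i+1}/W_{i+1}\rangle_i$. Hence $0\le V_i\le W_i$ and $W_0-V_0=\Lambda_j[g]$.

The function $(u+v)/(2\sqrt u)$ is nondecreasing in each variable on $\{0\le v\le u,\ u>0\}$. In passing from $g^\circ$ to $g$ we may increase $u$ first and then $v$, which keeps us in this region. Backward induction therefore gives $V_0[g^\circ]\le V_0[g]$, which is the claim.

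**Step 3** *Let $w(f,R)\in[-\infty,\infty)$ be bounded above and nonincreasing in the sample $R$. Put*
$$
U(S,R,T)=\sup\{w(f,S+R)-\operatorname{err}(f,S):\ \operatorname{err}(f,T)=0\}.
$$
*If each $T_j$ has mean size $m_j$, then*
$$
\mathbf P\{U(\Pi_n,\emptyset,\emptyset)>0\}\le\mathbf E\min\big\{1,\ W_0[U(\emptyset,\Pi_{n-M},\cdot)]\big\}.
$$

**Proof.** First adjoin a formal index $f$ with $w=-K$ and $\operatorname{err}=0$. Then $U$ is bounded, and all $W_j$ are bounded away from zero and infinity. The Poisson series below may thus be differentiated termwise.

Let $\phi$ be smooth, concave and nondecreasing. For $s\in[0,1]$, let $S$, $R$ and the $T_j$ be independent Poisson samples with means $(1-s)n$, $s(n-M)$ and $sm_j$. Put $F(s)=\mathbf E\phi(W_0[U(S,R,\cdot)])$. Given $S,R,z$, set
$$
g=U(S,R,\cdot),\qquad g^\circ=U(S,R+z,\cdot),\qquad g^+=U(S+z,R,\cdot),
$$
and let $W,W^\circ,W^+$ be the corresponding values of $W_0$. Monotonicity of $w$ gives $g^\circ\le g$. Splitting the supremum according to whether $f$ has a margin error at $z$ gives $g^+=\max\{(g^\circ)^z,g^\circ-1\}$. In particular $W^+\le W^\circ\le W$. Step 2, followed by Step 1 for $g^\circ$, yields
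$$
\sum_jm_j\Lambda_j[g]\le n(W^\circ-W^+)+M(W-W^\circ).
$$

By (3), the derivative of $W_j[g]$ with respect to the mean of $T_j$ is $\int(W_j[g^z]-W_j[g])\mu(dz)$. The chain rule propagates it by the recursion (7), so the corresponding derivative of $W$ is $-\int\Lambda_j[g]\mu(dz)$. Applying (3) also to $S$ and $R$, we obtain
$$
F'(s)=\mathbf E\int\Big[n\big(\phi(W^\circ)-\phi(W^+)\big)+M\big(\phi(W)-\phi(W^\circ)\big)-\phi'(W)\sum_jm_j\Lambda_j[g]\Big]\mu(dz).
$$
On $[W^+,W]$ the slope of $\phi$ is at least $\phi'(W)\ge0$. The integrand is therefore nonnegative, and $F(0)\le F(1)$.

Let $\phi$ tend uniformly to $\min\{1,\cdot\}$, and then let $K\to\infty$, using dominated convergence. At $s=0$ we have $W=\exp(\beta U(\Pi_n,\emptyset,\emptyset))$, and the claim follows.

**Step 4** *For a class $\mathcal G$, let $\Gamma(T)=\sup\{L(f):f\in\mathcal G,\ \operatorname{err}(f,T)=0\}$. Let $p_i$ be the probability that $\mathcal G$ shatters $i$ independent examples. Then, for $m>0$,*
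$$
\mathbf Ee^{m\Gamma(\Pi_m)}\le2\sum_{i\le\lceil m\rceil}\frac{m^i}{i!}\,p_i .
$$

**Proof.** Consider $u+v$ independent examples. Let $\pi_{u,v}$ be the probability that some $f\in\mathcal G$ has margin at least $\gamma$ on the first $u$ and misclassifies the last $v$. Expand $e^{mL(f)}=\sum_vm^vL(f)^v/v!$, and read $L(f)^v$ as the probability of $v$ errors on fresh examples. This gives
$$
\mathbf Ee^{m\Gamma(\Pi_m)}\le e^{-m}\sum_{u,v}\frac{m^{u+v}}{u!\,v!}\pi_{u,v}=e^{-m}\sum_i\frac{m^i}{i!}\sum_v\binom iv\pi_{i-v,v}=\mathbf E|\mathcal A(\Pi_m)|.
$$
Here $\mathcal A(T)$ is the family of sets $A\subset T$ such that some $f\in\mathcal G$ misclassifies all of $A$ and has margin at least $\gamma$ on $T-A$.

Pajor's (1985) lemma states that a family $\mathcal A$ of subsets of a finite set has at most as many members as there are sets $I$ with $\{A\cap I:A\in\mathcal A\}=2^I$. For $\mathcal A(T)$, each such $I$ is $\gamma/2$-shattered by $\mathcal G$, with thresholds $r_i=1/2+(2y_i-1)\gamma/2$. By (4), $\mathbf E|\mathcal A(\Pi_m)|\le\sum_im^ip_i/i!$. Since $p_i$ is nonincreasing, (5) shows that the terms with $i\le\lceil m\rceil$ make up at least half of this sum.

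We now bring in the rule. Put
$$
\lambda_j=\frac{m_j}{n-M-m_j},\qquad k_0=M+\sqrt{2n\ell}.
$$
The assumptions on $k$ force $n\ge144\ell$ and give $1+\sqrt{2n\ell}\le2\sqrt{n\ell}\le k/3$. Hence $k_0+\lceil m_j\rceil\le k$, by (6). For $|R|\le n$, define
$$
\mathcal G(R)=\bigcup_{S\supset R,\ |S|=n}\mathcal F(S),\qquad\underline Z_j(R)=\inf_{S\supset R,\ |S|=n}Z_S(\lambda_j).
$$
For $|R|>n$, put $\mathcal G(R)=\emptyset$. Let $\Gamma_R$ be the function of Step 4 for the class $\mathcal G(R)$. Set
$$
\zeta_j(R)=\frac{\mathbf Ee^{m_j\Gamma_R(\Pi_{m_j})}}{\underline Z_j(R)}\quad\text{if }n-k_0\le|R|\le n,
$$
and $\zeta_j(R)=0$ otherwise.

**Step 5** *For every $j$, $\mathbf E\zeta_j(\Pi_{n-M})\le2$.*

**Proof.** Write $R=\Pi_{n-M}$ and $\lambda=\lambda_j$, so that $m_j/(n-M)=\lambda/(1+\lambda)$. Let $\mathcal I$ consist of the sets $I\subset R$ such that $|I|\le\lceil m_j\rceil$, $n-k_0\le|R-I|\le n$, and $\mathcal G(R-I)$ shatters $I$. By Step 4 and (4),
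$$
\mathbf E\zeta_j(R)\le2\,\mathbf E\sum_{I\in\mathcal I}\frac{\lambda^{|I|}}{(1+\lambda)^{|I|}\,\underline Z_j(R-I)} .
$$

Fix $I,I'\in\mathcal I$ and a sample $S\supset R-I$ of size $n$. Any sample of size $n$ containing $R-I'$ shares at least $|R-I|-|I'|\ge n-k$ examples with $S$. Therefore $\mathcal G(R-I')\subset\mathcal F_k(S)$, and $I'\setminus I$ is a subset of $S$ shattered by $\mathcal F_k(S)$. Since $I'$ is determined by $I'\cap I$ and $I'\setminus I$,
$$
\sum_{I'\in\mathcal I}\lambda^{|I'|}\le(1+\lambda)^{|I|}Z_S(\lambda).
$$
Take the infimum over $S$. Each denominator in the previous display is then at least the sum of all the numerators, so the sum there is at most 1.

**Step 6** *With probability at least $1-\delta$, every $f\in\mathcal F(D_n)$ satisfies*
$$
L(f)\le\frac\beta a\,\widehat L_n^\gamma(f)+\frac{\Delta_a}{n-k}+\frac{2\ell}{an}.\tag{8}
$$

**Proof.** In Step 3, take
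$$
\beta w(f,R)=anL(f)-\sum_j2^{-j}\ln\underline Z_j(R)-2\ell\quad\text{if }f\in\mathcal G(R),
$$
and $w(f,R)=-\infty$ otherwise. As $R$ grows, $\mathcal G(R)$ shrinks and $\underline Z_j(R)\ge1$ increases. So $w$ is nonincreasing and bounded above.

By (6) and the monotonicity of $\Gamma_R$,
$$
an\,\Gamma_R(T_0+\dots+T_J)\le\sum_j2^{-j}m_j\Gamma_R(T_j).
$$
After this substitution the nested expectations factor. Thus, whenever $|R|\ge n-k_0$,
$$
W_0[U(\emptyset,R,\cdot)]\le e^{-2\ell}\prod_j\zeta_j(R)^{2^{-j}};
$$
both sides vanish if $|R|>n$. By (5), $\mathbf P\{|\Pi_{n-M}|<n-k_0\}\le e^{-\ell}$. Now use Step 3, the inequality $\min\{1,W\}\le\sqrt W$, Hölder's inequality with $\sum_j2^{-j-1}<1$, and Step 5. They give
$$
\mathbf P\{U(\Pi_n,\emptyset,\emptyset)>0\}\le e^{-\ell}+e^{-\ell}\,\mathbf E\prod_j\zeta_j(\Pi_{n-M})^{2^{-j-1}}\le3e^{-\ell}.
$$

Realize $D_n$ and $\Pi_n$ as initial segments of one i.i.d. sequence. The event $|\Pi_n|\le n$ is independent of $D_n$ and has probability at least $1/2$. Since $U(\cdot,\emptyset,\emptyset)$ is nonincreasing, $\mathbf P\{U(D_n,\emptyset,\emptyset)>0\}\le6e^{-\ell}=\delta$. Also $\mathcal G(D_n)=\mathcal F(D_n)$ and $\underline Z_j(D_n)=Z(\lambda_j)$. So with probability at least $1-\delta$, every $f\in\mathcal F(D_n)$ has
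$$
anL(f)\le\beta n\widehat L_n^\gamma(f)+\sum_j2^{-j}\ln Z(\lambda_j)+2\ell.\tag{9}
$$

It remains to bound the sum. We have $m_j/n\le\lambda_j\le m_j/(n-k)$, and $h$ is nonincreasing by Lemma 3. Therefore
$$
\sum_j2^{-j}\ln Z(\lambda_j)\le\frac{an}{n-k}\sum_j\kappa_j\,h(m_j/n).
$$
The intervals $[1-q_j,1-q_{j+1}]$ partition $[a,1]$ and have lengths $(1-a)\kappa_j$. The last sum is thus at most $\Delta_a$, provided that $m_j/n\ge\frac14\min\{t^2,k/n\}$ on the $j$th interval.

To check this, note that $a/q_0\ge\beta$ and $q_j\ge e^{-1/6}>5/6$. For $j=J$ we get $m_J/n\ge2^J\beta q_J\ge k/(4n)$. For $j<J$, write $q=q_j$. The inequalities $\ln(1/q)\ge2(1-q)/(1+q)$ and $8q\ge(1+q)^3$ hold on $[1/2,1]$, and give
$$
\frac{m_j}n\ge q(1-q)\ln\frac1q\ge\frac{2q(1-q)^2}{1+q}\ge\frac{(1-q^2)^2}4=\frac{(1-q_{j+1})^2}4 .
$$
Dividing (9) by $an$ proves (8).

To finish the proof of Theorem 2, take the largest $J$ with $a\ge\alpha$. It exists because $1-e^{-k/(3n)}\ge k/(4n)$. By maximality, $1-e^{-\beta/2}<\alpha$, so $\beta/a\le e^{\beta/2}<1/(1-\alpha)$. Moreover $\Delta_a\le\Delta_\alpha$, since the integrand is nonincreasing. Substitute these bounds in (8). $\square$

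### Proof of Theorem 1

Since $k/(3n)\ge2\sqrt{\ell/n}$, we may choose $J$ so that $\sqrt{2\ell/n}<\beta\le\sqrt{8\ell/n}$. Multiply (8) by $a/\beta\in[1-\beta/2,1]$, and use $L(f)\le1$ and $\Delta_a\le\Delta$. This gives
$$
L(f)\le\widehat L_n^\gamma(f)+\frac\Delta{n-k}+\frac\beta2+\frac{2\ell}{\beta n}.
$$
In the chosen range of $\beta$, the last two terms add up to at most $3\sqrt{\ell/(2n)}$. $\square$

### Proofs of Lemma 3 and Corollary 4

(i) We show that $Z(\theta\lambda)\le Z(\lambda)^\theta$ for $\theta\ge1$ and for every family closed under taking subsets. The argument is a standard induction on the ground set (compare Grimmett, 1999, Theorem 2.38). Separate the members according to whether they contain the last point. This gives $Z=A+\lambda B$, where $A\ge B\ge0$ are polynomials of such families on a smaller set. By convexity and the induction hypothesis,
$$
(A+\lambda B)^\theta\ge A^\theta+\theta\lambda A^{\theta-1}B\ge A^\theta+\theta\lambda B^\theta\ge Z(\theta\lambda).
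$$
Hence $h$ is nonincreasing.

Put $\tau=\sqrt{k/n}$. Since $Z$ is nondecreasing, $\int_\tau^\infty h(t^2/4)\,dt\ge\tau h(\tau^2/4)$. Therefore $\Delta\le\overline\Delta+(1-2\tau)h(\tau^2/4)$, which gives both bounds.

(ii) View the shattered $i$-sets as increasing $i$-tuples of indices. Each projection that omits one coordinate has at most $N_{i-1}$ elements. The inequality of Loomis and Whitney (1949) then gives $N_i^{i-1}\le N_{i-1}^i$. Thus $N_i^{1/i}$ is nonincreasing, and $Z(\lambda)\le\prod_{i=1}^d(1+\lambda N_i^{1/i})$. Now use $\int_0^\infty4t^{-2}\ln(1+bt^2/4)\,dt=2\pi\sqrt b$.

(iii) The polynomial $Z$ is at most the product of the polynomials of the groups. It therefore suffices to treat one group, with $d\ge1$. We have
$$
\ln Z(\lambda)\le\lambda n\ \text{ for all }\lambda,\qquad\ln Z(\lambda)\le d\ln\frac{e\lambda n}d\ \text{ for }\lambda\ge\frac dn,\tag{10}
$$
the latter because $Z(\lambda)\le(\lambda n/d)^dZ(d/n)$. Split the integral defining $\overline\Delta$ at $t=2\sqrt{d/n}$. The two parts are at most $2\sqrt{dn}$ and $6\sqrt{dn}$.

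Finally, (10) gives $h(k/(4n))\le(4nd/k)\ln(e+k/d)$. Together with (i) and (iii), this proves Corollary 4. $\square$

### Proof of Theorem 5

For $r\in\{0,\dots,n\}$, consider the rule $\mathcal F(S)=\{g\in\mathcal F:\Omega(g,S)\le r\}$. It satisfies $\mathcal F_k(S)\subset\{g\in\mathcal F:\Omega(g,S)\le r+k\}$. Apply Theorem 1 with $\delta/n^2$ to each of the at most $n^2$ pairs $(r,k)$, and use $r=\Omega(f,D_n)$ for the function $f$. $\square$

### Proof of Theorem 6

Let $b(r)$ be the probability that a binomial $(n,1/2)$ variable is at most $r$. As the sequence of partial sums of a log-concave sequence, $b$ is log-concave. Sum the standard estimate $2^{-n}\binom ni\ge(2n)^{-1/2}e^{-4(i-n/2)^2/n}$ over $n/2-2x\le i\le n/2-x$. For integers $\sqrt n\le x\le n/4$, this gives
$$
b(\lfloor n/2\rfloor-x)\ge e^{-17x^2/n}.
$$

Put $\epsilon=\max\{\sqrt{d_0/n},d_0/k\}$, $x=\lceil\epsilon n/300\rceil$ and $r=\lfloor n/2\rfloor-x$. Then $\sqrt n\le x\le\epsilon n/150\le n/8$. By log-concavity,
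$$
\ln\frac{b(r+k)}{b(r)}\le\min\Big\{\ln\frac1{b(r)},\ \frac kx\ln\frac1{b(r-x)}\Big\}\le\frac{68\,x\min\{x,k\}}n\le\frac{d_0}2 .
$$

Let $p=\lceil2/b(r)\rceil$, let $X$ be uniform on $\{0,1\}^p$, and let $Y=1$. The rule selects the coordinate functions with at most $r$ errors on the sample. It selects at least one with probability at least $1-e^{-2}$. Each selected $f$ has $L(f)-\widehat L_n^\gamma(f)\ge x/n\ge\epsilon/300$.

Moreover, $\mathbf E|\mathcal F_k(D_n)|\le p\,b(r+k)\le3e^{d_0/2}$. By Markov's inequality, $|\mathcal F_k(D_n)|\le2^{d_0}$ with probability at least $3/4$, and then $d\le d_0$. $\square$

### Proof of Theorem 7

We may assume $N_1\ge1$. The letters $c,C$ denote positive absolute constants. We first find numbers $b_1,\dots,b_p\ge1$ such that
$$
\prod_j(1+\lambda b_j)\le Z(\lambda)\ \text{ for all }\lambda\ge0,\qquad\sum_j\sqrt{b_j}\ge c\Delta.\tag{11}
$$

The function $G(\lambda)=\max_i\ln(N_i\lambda^i)$ is convex and piecewise linear in $\ln\lambda$, with integer slopes. Hence $G(\lambda)=\sum_{i=1}^d\ln_+(\lambda u_i)$ for some $u_1\ge\dots\ge u_d>0$, where $\ln_+=\max\{\ln,0\}$. Here $u_1=\max_iN_i^{1/i}=N_1$. From $Z(\lambda)\le2e^{G(2\lambda)}$ and $\ln Z(\lambda)\le\lambda N_1$ we get
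$$
G(\lambda)\le\ln Z(\lambda)\le\min\{\lambda u_1,1\}+G(2\lambda).
$$
Insert this in $\Delta\le2\int_0^{1/2}h(t^2/4)\,dt$. The terms with $u_i<1$ vanish, and scaling gives
$$
\Delta\le C\sum_{u_i\ge1}\sqrt{u_i}\le C\sum_l2^l\sqrt{v_l},
$$
where $v_l=u_{2^l}$ and $l\ge0$ ranges over the indices with $v_l\ge1$.

Call $l$ *retained* if $2^{3l/2}v_l\ge2^{3l'/2}v_{l'}$ for all $l'>l$. For any $l$, a maximizer $l'\ge l$ of $2^{3l'/2}v_{l'}$ is retained, and $2^l\sqrt{v_l}\le2^{(l-l')/4}\,2^{l'}\sqrt{v_{l'}}$. The retained indices therefore carry a constant fraction of the last sum.

Form a nonincreasing list containing $2^l$ copies of $v_l$ for each retained $l$, and consider the sum of $\ln(1+\lambda v)$ over its entries $v$. The entries with $\lambda v\ge e$ contribute at most $2\sum_l2^l\ln_+(\lambda v_l)\le4G(\lambda)$. If $l$ is the first retained index with $\lambda v_l<e$, the remaining entries contribute at most
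$$
\frac{\lambda2^lv_l}{1-2^{-1/2}}\le4e\lambda\,h(e/v_l)\le4e\ln Z(\lambda),
$$
where we used $G(e/v_l)\ge2^l$ and the monotonicity of $h$. The total is at most $15\ln Z(\lambda)$.

The sublist of entries numbered $15,30,\dots$ thus satisfies the first part of (11). So does the one-term list $(N_1)$. The sum of square roots over the full list is at most $14\sqrt{N_1}$ plus 15 times the sum over the sublist. One of the two choices therefore satisfies all of (11).

Letting $\lambda\to0$ in (11) shows that $\sum_jb_j\le N_1\le n$. For $1\le j\le p$, let $X=j$ with probability $b_j/n$, and in that case let $Y$ be a fair bit. With the remaining probability let $(X,Y)=(0,1)$. Let $\mathcal F$ consist of all $\{0,1\}$-valued functions with $f(0)=1$. If the value $j$ is observed $n_j$ times, then $Z'(\lambda)=\prod_j(1+\lambda n_j)$. Expanding the product and using the multinomial moments gives $\mathbf EZ'(\lambda)\le\prod_j(1+\lambda b_j)\le Z(\lambda)$.

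Let $\xi_j$ be the number of examples $(j,1)$ minus the number of examples $(j,0)$. Then $\mathbf E\xi_j^2=b_j$ and $\mathbf E\xi_j^4\le b_j+3b_j^2\le4b_j^2$. By Hölder's inequality, $\mathbf E|\xi_j|\ge\sqrt{b_j}/2$. All members of $\mathcal F$ have the same probability of error, so choosing the majority label at each $j$ gives
$$
\mathbf E\sup_{f\in\mathcal F}\big(L(f)-\widehat L_n^\gamma(f)\big)=\frac1{2n}\sum_j\mathbf E|\xi_j|\ge\frac1{4n}\sum_j\sqrt{b_j}.
$$
The theorem now follows from (11). $\square$
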